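# Worst-Case Investing Is Harder than Geometric Brownian Motion by a Factor of $\log^{2/3} n$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much more regret an investor in $n$ stocks must accept when prices are arbitrary than when they follow a Geometric Brownian Motion (GBM). Given a return sequence with bounded market variability, let $R$ bound the optimal regret in the GBM market with the same realized covariance, for an investor who is told that covariance in advance. We prove two results.

1. **The price of the worst case.** One algorithm, which knows neither the covariance nor $R$, has regret $O(R\log^{2/3}(e+n/R))$ on every such sequence, once $R$ is at least of order $\log^{2/3}n$. No algorithm does better, even if all price moves are arbitrarily small.
2. **An efficient algorithm.** Regret $O(R\log n)$ is attainable with work per period independent of the number of periods. With $k$ factors, idiosyncratic volatility $\sigma$ and quadratic variation $Q$, the same algorithm has regret $O(k\log(2+Q+\log n)+\sigma\log n)$. This improves the $O(n\log(Q+n))$ bound of Hazan and Kale, who asked for a better dependence on $n$.

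## 1 Introduction

An investor who trusts the GBM model and knows its covariance has only the drift left to learn. An investor in Cover's model [Cov91] assumes no probability law, and competes with the best constant rebalanced portfolio (CRP) on every price sequence. This paper compares the two problems quantitatively.

**Regret and variation:** Hazan and Kale [HK15] connected the models through the quadratic variation $Q$ of the returns. Their algorithm has regret $O(n\log(Q+n))$ on every sequence. In a GBM market $Q$ stays bounded as trading becomes more frequent, so the regret does too.

This leaves open whether the worst-case investor does nearly as well as the one who trusts the model. For $n$ independent stocks of unit volatility, the optimal GBM regret over a year is $O(\sqrt{\log n})$ (by Lemma 10 below), while the bound above is of order $n\log n$. The number $Q$ is only the trace of the covariance matrix. It does not record how many substantially different portfolios there are.

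**A benchmark for each sequence:** We use the whole realized covariance matrix $\Sigma$. A sequence is measured against $G(\Sigma)$, the minimax expected regret in the GBM market with known covariance $\Sigma$. The worst-case investor lacks this knowledge, and also faces a market that can shift volatility between stocks in response to past prices. We show that these disadvantages together cost a factor of order $\log^{2/3}(e+n/G(\Sigma))$.

### 1.1 New Techniques and Comparison to Related Work

Cover's $O(n\log T)$ regret over $T$ periods is now attainable efficiently [JOG22], even with work per period independent of $T$ [JSS26]. Data-dependent guarantees following [HK15] include [CYL+12, TLL23, PA25]. All these bounds grow polynomially with $n$. First-order methods depend logarithmically on $n$, but pay the square root of $T$ or of the variation [HSSW96, HK10]. Universal portfolios in continuous time are studied in [Jam92, CB03, CSW19]. To our knowledge, no earlier result compares worst-case regret with $G(\Sigma)$ within a factor subpolynomial in $n$.

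Two works are closest in spirit. Foster, Rakhlin and Sridharan [FRS17] compare regret with the empirical Rademacher complexity of the observed sequence, losing a factor $O(\log n)$ on the $\ell_1$ ball. That benchmark grows as the square root of the variation, as do the bounds for low-rank experts in [HKLM16] with $T$. Mourtada [Mou23] characterizes the regret of Gaussian prediction when the geometry is known in advance. We use his theorem to evaluate $G$ in our lower bound.

Our upper bound has three steps.

1. If $G(\Sigma)\le R$, then all principal minors of the covariance of relative returns are small.
2. Consequently, $O(R)$ *pivot* stocks, chosen greedily online, explain every stock up to a residual variation of $O(R^2)$. The difficulty is that a pivot is found only after the variation it explains has occurred.
3. A sample of $s$ stocks from the best CRP limits the cost of each such delay to $O(R^2/s)$. We guess the sample by dividing the initial wealth.

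Writing $L=\log(e+n/R)$, the main terms of the regret are $sL+R^3/s^2$. Balancing them gives $RL^{2/3}$.

Several ingredients are borrowed:

- The quadratic surrogate is from [HAK07], and the treatment of the drift follows [HK15].
- Second-order penalties appear in [CBMS07, HK10].
- Pivots resemble barycentric spanners [AK08].
- Sampling for low-rank approximation goes back to [FKV04], and our leave-one-out computation is of the kind used in [MR22].
- The efficient algorithm uses running maxima, as do [LWZ18, ZAK22] and the pathwise Doob inequalities of [ABP+13].
- The lower bound combines Littlestone's halving construction [Lit88] with the small entropy of monotone functions.

### 1.2 The model and statement of results

**Portfolio management.** There are $n\ge2$ stocks. In period $t=1,\dots,T$ the investor chooses $x_t$ in the simplex $\Delta_n$ and then sees the returns $r_t\in[r,1]^n$. As in [HK15], returns are rescaled in each period, and the market variability parameter $r\in(0,1)$ is known. With $x^*$ the best CRP,
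$$\text{Regret}=\sum_t\log(r_t\cdot x^*)-\sum_t\log(r_t\cdot x_t).$$
By concavity, randomization does not help, so we consider deterministic algorithms. Let $\mu=\frac1T\sum_t r_t$, and define
$$\Sigma=\sum_t(r_t-\mu)(r_t-\mu)^\top,\qquad Q_\infty=\sum_t\|r_t-\mu\|_\infty^2\ \le\ Q=\operatorname{Tr}\Sigma .$$

**The GBM benchmark.** Given $\Sigma\succeq0$ and a drift $\nu\in\mathbb R^n$, let $Y_u=\nu u+\Sigma^{1/2}W_u$ for $u\in[0,1]$, where $W$ is a standard Brownian motion. The instantaneous return of stock $i$ is $dY_u(i)$. A strategy is a $\Delta_n$-valued process $x_u$, progressively measurable with respect to $Y$. Its wealth satisfies $V_0=1$ and $dV_u=V_u\,x_u\cdot dY_u$. A CRP $x$ thus has log-wealth $x\cdot Y_1-\frac12x^\top\Sigma x$. We set
$$G(\Sigma)=\inf_{\text{strategies}}\ \sup_\nu\ \mathbf E\Big[\max_{x\in\Delta_n}\big(x\cdot Y_1-\tfrac12x^\top\Sigma x\big)-\log V_1\Big].$$

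**Main theorems.** All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute, and $L=\log(e+n/R)$.

**Theorem 1.** *There is an algorithm, depending only on $n$ and $r$, such that for every return sequence and every integer $R\ge\max\{1,G(\Sigma)\}$,*
$$\text{Regret}=O\Big(r^{-2}\big(RL^{2/3}+\sqrt R\,L\big)\Big).$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $n\ge 2$, $r\in(0,1)$ and $R\ge C\log^{1/3}n$, every algorithm has regret $\Omega(RL^{2/3})$ on some sequence with $G(\Sigma)\le R$.*

The term $\sqrt R\,L$ is $O(RL^{2/3})$ when $R\ge\log^{2/3}n$. Hence:

**Corollary 3.** *Fix $r$, and let $R$ be an integer exceeding a sufficiently large absolute multiple of $\log^{2/3}n$. The minimax regret over sequences with $G(\Sigma)\le R$ is*
$$\Theta\big(R\log^{2/3}(e+n/R)\big),$$
*with constants depending only on $r$.*

The algorithm of Theorem 1 is not efficient. The next one is, under the convention of [HK15] that convex programs are solved exactly.

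**Theorem 4.** *There is an algorithm that in each period solves $O(\log n)$ convex programs over $\Delta_n$, each with a quadratic plus separable objective described by $O(n^2)$ numbers, and has both of the following guarantees.*

1. *On every sequence, $\text{Regret}=O\big(r^{-2}(1+G(\Sigma))\log n\big)$.*
2. *If $\Sigma=F+E$ with $F,E\succeq0$, $\operatorname{rank}F\le k$, $k\ge1$ and all $E_{ii}\le\sigma^2$, then*
$$\text{Regret}=O\Big(r^{-2}\big(k\log(2+Q_\infty+\log n)+\sigma\log n\big)\Big).$$

The algorithm is not told the decomposition. The choice $k=n$, $\sigma=0$ recovers the bound of [HK15].

## 2 Bounding the Regret by the GBM Benchmark

### 2.1 Preliminaries

Write $a=1/r$ and $y_-=\max\{-y,0\}$, and let $e_i$ be the standard basis vectors. We measure returns relative to the first stock. With $J=I-\mathbf 1e_1^\top$, put
$$d_t=Jr_t,\qquad \mu_t=\frac1t\sum_{\tau\le t}d_\tau,\qquad \xi_t=d_t-\mu_t,$$
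$$A_t=\sum_{\tau\le t}d_\tau d_\tau^\top,\qquad C_t=\sum_{\tau\le t}\xi_\tau\xi_\tau^\top,\qquad \Sigma^\circ=J\Sigma J^\top .$$
Then $\|d_t\|_\infty\le1$ and $\|\xi_t\|_\infty\le2$. The usual recursion for the sample covariance gives
$$\sum_{\tau\le t}(d_\tau-\mu_t)(d_\tau-\mu_t)^\top=\sum_{\tau=2}^t\frac{\tau}{\tau-1}\xi_\tau\xi_\tau^\top .$$
Therefore $C_t\preceq A_t$ and $C_T\preceq\Sigma^\circ$.

The letter $D$ always denotes a nonnegative diagonal matrix. For $C\succeq0$, define
$$\Gamma(C,D)=\log\det(I+CD),\qquad B(C,D)=(I+CD)^{-1}C .$$
The function $\Gamma$ is nondecreasing in both arguments. The entry $B(C,D)_{ii}$ measures the variation of stock $i$ left after ridge regression on the stocks weighted by $D$. Direct multiplication shows
$$B(U^\top U,D)=U^\top(I+UDU^\top)^{-1}U,\qquad B(C,D+D')=B\big(B(C,D),D'\big).\tag{1}$$
By the first identity, $B=B(C,D)$ is positive semidefinite, is nonincreasing in $D$, and satisfies $BDB\preceq B$.

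The benchmark enters the upper bounds only through the following lemma, proved in Section 3.

**Lemma 5.** *If $R\ge\max\{1,G(\Sigma)\}$ is an integer, then*
$$\Gamma(\Sigma^\circ,D)\le2R+128R^2\operatorname{Tr}D\quad\text{for all }D.\tag{2}$$

The next lemma describes a single period. It is proved in Appendix A.

**Lemma 6.** *Let $C\succeq0$, $C'=C+\xi\xi^\top$ and $z=(I+C'D)^{-1}\xi$. Then:*

1. $B(C',D)-B(C,D)\succeq zz^\top$.
2. *For all $v$,* $\ a\,\xi\cdot v-\frac12v^\top C'v\le a\,z\cdot v+\frac{a^2}2\big(\Gamma(C',D)-\Gamma(C,D)-z^\top Dz\big)$.
3. $|z(i)|\le\|\xi\|_\infty\big(1+\sqrt{B(C',D)_{ii}\operatorname{Tr}D}\big)$.

Taylor's theorem, applied to each coordinate, bounds the relative entropy by
$$\mathrm{KL}(y\|x)\ge\sum_i\frac{(y(i)-x(i))^2}{2\max\{x(i),y(i)\}}.\tag{3}$$

Both of our algorithms follow one scheme. Let $c_t=1/(r_t\cdot x_t)\in[1,a]$ and
$$h_t(x)=-c_t\,d_t\cdot(x-x_t)+\tfrac12\big(d_t\cdot(x-x_t)\big)^2 .$$
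Given $\kappa>0$, a positive prior $w\in\Delta_n$, and penalty vectors $\ell_t$ chosen after $r_t$ is seen, the scheme plays $x_1=w$ and
$$x_{t+1}=\arg\min_{x\in\Delta_n}F_t(x),\qquad F_t(x)=\kappa\,\mathrm{KL}(x\|w)+\sum_{\tau\le t}\big(h_\tau(x)+\ell_\tau\cdot x\big).\tag{4}$$

**Lemma 7.** *Let $v_t=x_{t+1}-x_t$, $q=\sum_t\|\xi_t\|_\infty^2$ and $\rho=5+2\log(1+q)$. Scheme (4) satisfies*
$$\text{Regret}\le\kappa\,\mathrm{KL}(x^*\|w)+\sum_t\ell_t\cdot x^*+a\rho+\sum_t\delta_t,$$
*where*
$$\delta_t=a\,\xi_t\cdot v_t+a(\ell_t\cdot v_t)_--\tfrac12v_t^\top C_tv_t-\kappa\,\mathrm{KL}(x_{t+1}\|x_t)-\ell_t\cdot x_{t+1}.$$

*Proof.* We have $\log''\le-1$ on $(0,1]$ and $d_t\cdot(x^*-x_t)=r_t\cdot(x^*-x_t)$. Hence
$$\text{Regret}\le-\sum_th_t(x^*)\le\kappa\,\mathrm{KL}(x^*\|w)+\sum_t\ell_t\cdot x^*-F_T(x_{T+1}).$$
The minimizer $x_t$ has positive coordinates, so $\nabla F_{t-1}(x_t)\cdot v_t=0$. Expanding around $x_t$ gives
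$$F_t(x_{t+1})-F_{t-1}(x_t)=\kappa\,\mathrm{KL}(x_{t+1}\|x_t)+\tfrac12v_t^\top A_tv_t-c_td_t\cdot v_t+\ell_t\cdot x_{t+1}.\tag{5}$$
The left side is at most $F_t(x_t)-F_{t-1}(x_t)=\ell_t\cdot x_t$. Thus $c_td_t\cdot v_t\ge\ell_t\cdot v_t$. We claim that
$$c_td_t\cdot v_t\le a\,d_t\cdot v_t+a(\ell_t\cdot v_t)_-.$$
If $d_t\cdot v_t\ge0$, this follows from $c_t\le a$. Otherwise $d_t\cdot v_t\ge c_td_t\cdot v_t\ge\ell_t\cdot v_t$, so the right side is nonnegative and the left side is negative.

Now sum (5), using $F_0(x_1)=0$, $A_t\succeq C_t$ and $d_t=\xi_t+\mu_t$. It remains to show $\sum_t\mu_t\cdot v_t\le\rho$. Since $\mu_t-\mu_{t-1}=\xi_t/(t-1)$, summation by parts gives
$$\sum_t\mu_t\cdot v_t\le2+\sum_{t\ge2}\frac{\|\xi_t\|_\infty}{t-1}.$$
Let $p=\lfloor q\rfloor+1$. The terms with $t-1\le p$ total at most $2(1+\log p)$. By Cauchy–Schwarz, the others total at most $\sqrt{q/p}\le1$. $\square$

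Taking $D=I/(nR^2)$ in (2) gives $\log(1+\operatorname{Tr}\Sigma^\circ/(nR^2))\le2R+128$. Since $q\le\operatorname{Tr}C_T\le\operatorname{Tr}\Sigma^\circ$, inequality (2) implies
$$\rho=O(R+\log n)=O(R+L).\tag{6}$$

### 2.2 Algorithm and analysis

For an integer $R\ge1$, set
$$s=\lceil RL^{-1/3}\rceil\le R,\qquad\Lambda=400R^2,\qquad\kappa=64a^2(s+\sqrt R).$$
Let $S$ be a multiset of $s$ stocks, in which stock $i$ occurs $N_i$ times, and let $D_S=\operatorname{diag}(N_1,\dots,N_n)/\Lambda$.

**Algorithm Pivot-FTL$(R,S)$.** Run scheme (4) with prior $w(i)=(N_i+s/n)/(2s)$. Maintain a diagonal matrix $P$, initially $P_0=0$. After seeing $r_t$:

1. While some $j$ has $B(C_t,P)_{jj}>\Lambda$, add $1/\Lambda$ to $P_{jj}$ for the least such $j$. Call this a *pivot*. Let $P_t$ be the resulting matrix.
2. Set $D_t=P_t+D_S$, $\ z_t=(I+C_tD_t)^{-1}\xi_t$, and $\ell_t(i)=8a^2z_t(i)^2/\kappa$.

The inequality $BPB\preceq B$ gives $P_{jj}B_{jj}\le1$. Hence no stock is a pivot twice, and step 1 terminates. The pivots depend on the returns and on $R$, but not on $S$.

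**Algorithm Pivot-Mixture.** For each $R\ge1$, divide a fraction $2^{-R}$ of the initial wealth equally among the algorithms Pivot-FTL$(R,S)$. Each one manages its share from then on.

*Proof.* **[Theorem 1]** Fix the sequence and $R\ge\max\{1,G(\Sigma)\}$. First consider Pivot-FTL$(R,S)$ for an arbitrary $S$.

By Lemma 8 below there are at most $6R$ pivots, so $\Lambda\operatorname{Tr}D_t\le7R$. Also $B(C_t,D_t)_{ii}\le B(C_t,P_t)_{ii}\le\Lambda$. Lemma 6(3) gives
$$|z_t(i)|\le2(1+\sqrt{7R})\le8\sqrt R\le\kappa/(8a^2).$$
In particular $\ell_t(i)\le|z_t(i)|$. Hence, with $\alpha_i=2a|z_t(i)|\le\kappa/2$,
$$a\,z_t\cdot v_t+a(\ell_t\cdot v_t)_-\le\sum_i\alpha_i|v_t(i)|.$$
Put $u_i=x_{t+1}(i)+|v_t(i)|\ge\max\{x_t(i),x_{t+1}(i)\}$. By the AM-GM inequality,
$$\alpha_i|v_t(i)|\le\frac{\kappa v_t(i)^2}{4u_i}+\frac{\alpha_i^2u_i}\kappa\le\frac{\kappa v_t(i)^2}{4u_i}+\frac{\alpha_i^2x_{t+1}(i)}\kappa+\frac{\alpha_i|v_t(i)|}2 .$$
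Rearrange, sum over $i$, and use (3) and $2\alpha_i^2/\kappa=\ell_t(i)$. This yields
$$\sum_i\alpha_i|v_t(i)|\le\kappa\,\mathrm{KL}(x_{t+1}\|x_t)+\ell_t\cdot x_{t+1}.$$
By Lemma 6(2), therefore, $\delta_t\le\frac{a^2}2\big(\Gamma(C_t,D_t)-\Gamma(C_{t-1},D_t)\big)$. Since $D_t$ is nondecreasing, these bounds sum to at most $\frac{a^2}2\Gamma(C_T,D_T)$. By (2), $\Gamma(C_T,D_T)\le5R$. Lemma 7 and (6) now give
$$\text{Regret}\le\kappa\,\mathrm{KL}(x^*\|w)+\frac{8a^2}\kappa\sum_t\sum_ix^*(i)z_t(i)^2+O\big(a^2(R+L)\big).\tag{7}$$

Next let $S$ consist of $s$ independent draws from $x^*$. We have $N_i+s/n\ge\min\{1,s/n\}(N_i+1)$. For $x^*(i)>0$, the binomial variable $N_i$ satisfies $\mathbf E[1/(N_i+1)]\le1/((s+1)x^*(i))$. Jensen's inequality then gives
$$\mathbf E\,\mathrm{KL}(x^*\|w)\le\log\big(2\max\{1,n/s\}\big)=O(L).$$
By Lemma 9 below, the second term of (7) has expectation $O(R^3/s^2)=O(RL^{2/3})$. Hence, for some $S$, the regret of Pivot-FTL$(R,S)$ is $O(a^2(RL^{2/3}+\sqrt R\,L))$.

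There are at most $(e(n+s)/s)^s=e^{O(sL)}$ multisets. Pivot-Mixture therefore trails this copy by at most $R\log2+O(sL)=O(RL^{2/3}+L)$ in log-wealth. $\square$

**Lemma 8.** *Under (2), there are at most $6R$ pivots.*

*Proof.* A pivot at $j$ in period $t$ increases $\Gamma(C_t,P)$ by $\log(1+B(C_t,P)_{jj}/\Lambda)>\log2$. Passing from $C_t$ to $C_{t+1}$ does not decrease $\Gamma$. With $N$ pivots in total,
$$N\log2\le\Gamma(C_T,P_T)\le2R+128R^2N/\Lambda=2R+0.32N .$$
Thus $N\le6R$. $\square$

**Lemma 9.** *Assume (2), and let $S=\{i_1,\dots,i_s\}$ consist of independent draws from $x^*$. Then*
$$\mathbf E\sum_t\sum_ix^*(i)z_t(i)^2\le\Lambda\Big(1+\frac{6R}{s+1}\Big).$$

*Proof.* Put $D_0=D_S$. By Lemma 6(1) and telescoping,
$$\sum_tz_t(i)^2\le B(C_T,D_T)_{ii}+\sum_t\big[B(C_{t-1},D_{t-1})-B(C_{t-1},D_t)\big]_{ii}.$$
The first term is at most $\Lambda$. Split the sum into one term per pivot, and let $i_0$ be a further independent draw from $x^*$. By Lemma 8, it suffices to show that each term, at $i=i_0$, has expectation at most $\Lambda/(s+1)$.

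Consider a pivot at $j$ in period $t$, and let $P\succeq P_{t-1}$ be the matrix just before it. Write $B(C_{t-1},P)$ as the Gram matrix of vectors $b_1,\dots,b_n$. These vectors and the index $j$ do not depend on $S$. Moreover $\|b_i\|^2\le B(C_{t-1},P_{t-1})_{ii}\le\Lambda$. Define
$$M=I+\frac1\Lambda\sum_{l=1}^sb_{i_l}b_{i_l}^\top,\qquad M_+=M+\frac1\Lambda b_{i_0}b_{i_0}^\top .$$
By (1), the $(i,j)$ entry of $B(C_{t-1},P+D_S)$ is $b_i^\top M^{-1}b_j$. By the Sherman–Morrison formula, the pivot lowers the $(i_0,i_0)$ entry by
$$\frac{(b_{i_0}^\top M^{-1}b_j)^2}{\Lambda+b_j^\top M^{-1}b_j}\le\frac4\Lambda\big(b_{i_0}^\top M_+^{-1}b_j\big)^2 .$$
Here we used $M^{-1}b_{i_0}=(1+b_{i_0}^\top M^{-1}b_{i_0}/\Lambda)\,M_+^{-1}b_{i_0}$, in which the scalar is at most $2$.

The matrix $M_+$ is a symmetric function of the exchangeable indices $i_0,\dots,i_s$. So the right side has expectation
$$\frac4{s+1}\,\mathbf E\big[b_j^\top M_+^{-1}(M_+-I)M_+^{-1}b_j\big]\le\frac{\|b_j\|^2}{s+1}\le\frac\Lambda{s+1},$$
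because $(y-1)/y^2\le1/4$ for $y\ge1$. $\square$

## 3 The Geometric Brownian Motion Model and the Lower Bound

### 3.1 Estimates for the benchmark

*Proof.* **[Lemma 5]** The matrix $\Sigma^\circ$ is the Gram matrix of the vectors $\Sigma^{1/2}(e_i-e_1)$. Let $U$ be a set of $k\ge1$ stocks whose principal minor $\det\Sigma^\circ_U$ is positive. Draw $y$ uniformly from the face of $\Delta_n$ with vertices $U\cup\{1\}$, and take the drift $\nu=\Sigma y$.

By the Cameron–Martin formula, the law of $Y$ given $y$ has density
$$Z_y=\exp\big(y\cdot Y_1-\tfrac12y^\top\Sigma y\big)$$
with respect to the driftless law. This is exactly the wealth of the CRP $y$. Let $\bar Z$ be its average over $y$. Every strategy has expected wealth at most $1$ under the driftless law. Under the joint law of $y$ and $Y$, Jensen's inequality therefore gives $\mathbf E\log(V_1/\bar Z)\le0$. Hence
$$G(\Sigma)\ge\mathbf E\log(Z_y/\bar Z),$$
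and the right side is the mutual information between $y$ and $Y_1$.

The vector $Y_1=\Sigma^{1/2}(\Sigma^{1/2}y+W_1)$ determines the projection of $\Sigma^{1/2}y+W_1$ onto the span of $\{\Sigma^{1/2}(e_i-e_1):i\in U\}$. This projection is a uniform point of a simplex of volume $\sqrt{\det\Sigma_U^\circ}/k!$, plus an independent standard Gaussian. Adding independent noise does not decrease differential entropy, so
$$G(\Sigma)\ge\log\frac{\sqrt{\det\Sigma_U^\circ}}{k!}-\frac k2\log(2\pi e).$$
For $k\le R$ this gives $\det\Sigma_U^\circ\le e^{2R}(2\pi eR^2)^k$.

For general $k$, split $U$ into $\lceil k/R\rceil$ blocks of size at most $R$. By Fischer's inequality, the determinant is at most the product of the block determinants. Since $2\pi e^3<127$,
$$\det\Sigma^\circ_U\le e^{2R}(127R^2)^{|U|}\quad\text{for every }U.\tag{8}$$
Expanding in principal minors,
$$\det(I+\Sigma^\circ D)=\sum_U\det\Sigma_U^\circ\prod_{i\in U}D_{ii}\le e^{2R}\prod_i(1+128R^2D_{ii}),$$
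which implies (2). $\square$

For an upper bound on $G$ we replicate the payoff of the best CRP, as Ordentlich and Cover [OC98] did in the Black–Scholes model. For compact $K\subset\mathbb R^n$ and a standard Gaussian vector $Z$, let
$$\mathcal W(K)=\log\mathbf E\exp\Big(\max_{y\in K}\big(Z\cdot y-\tfrac12\|y\|^2\big)\Big).$$

**Lemma 10.** $G(\Sigma)\le\mathcal W(\Sigma^{1/2}\Delta_n)$.

*Proof.* Let $\Psi(y)=\max_{x\in\Delta_n}\exp(x\cdot y-\frac12x^\top\Sigma x)$. This function is convex, and $\nabla\Psi/\Psi\in\Delta_n$ almost everywhere. Let $\Phi(u,\cdot)$ be its convolution with the centered Gaussian of covariance $(1-u)\Sigma+\epsilon I$.

Then $\Phi$ is smooth, $\nabla\Phi/\Phi\in\Delta_n$, and $\partial_u\Phi+\frac12\operatorname{Tr}(\Sigma\nabla^2\Phi)=0$. By Itô's formula, for every drift the strategy $x_u=\nabla\Phi(u,Y_u)/\Phi(u,Y_u)$ ends with wealth
$$\Phi(1,Y_1)/\Phi(0,0)\ge\Psi(Y_1)/\Phi(0,0).$$
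Its regret is at most $\log\Phi(0,0)$, which tends to $\mathcal W(\Sigma^{1/2}\Delta_n)$ as $\epsilon\to0$. $\square$

We use two published facts. Let $N(K,\delta)$ denote the Euclidean covering number.

- For every $\delta>0$, $\mathcal W(K)$ is at most a constant times the sum of $\log N(K,\delta)$ and the largest Gaussian width of the intersection of $K$ with a $\delta$-ball centered in $K$ [Mou23, Theorem 4.2]. With Dudley's entropy bound, this gives
$$\mathcal W(K)=O\Big(\log N(K,\delta)+\int_0^\delta\sqrt{\log N(K,u)}\,du\Big).\tag{9}$$
- For any probability measure on $\mathbb R$, the monotone functions with values in $[0,1]$ have $L_2$ covering number $e^{O(1/\delta)}$ at scale $\delta$ [vdVW96, Theorem 2.7.5].

### 3.2 A market that moves its volatility

Fix $\epsilon=1/(2p)$, with an integer $p$ large enough that $(1-\epsilon)/(1+\epsilon)\ge r$. All returns in this section have the form
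$$r_t=\frac{\mathbf 1+\epsilon\zeta_tg}{1+\epsilon},\qquad\zeta_t\in\{\pm1\},\quad g\in\{-1,0,1\}^n.\tag{10}$$
We omit the denominator when computing wealth, since it does not affect regret.

**The tournament market.** Let $k,m\ge1$ satisfy $k2^m\le n$, and put $\eta=\epsilon/k$ and $\tau=2p^2k^2$. Take $k$ disjoint groups of $2^m$ stocks. The groups are processed one after another, each in $m$ stages. A stage runs as follows.

1. Split the surviving stocks of the current group into two halves. Let $g$ be $+1$ on one half, $-1$ on the other, and $0$ on all other stocks.
2. Draw a hidden uniform sign $\omega$.
3. Play $\tau$ periods of (10), with independent signs $\zeta_t$ of mean $\omega\eta$.
4. The half on which $g=\omega$ survives.

*Proof.* **[Theorem 2]** By Lemmas 11 and 12 below, some outcome of the tournament market gives regret at least $km/8$, and every outcome has $G(\Sigma)\le C_1km^{1/3}$ for an absolute constant $C_1\ge1$.

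Suppose $R\le n/2$. Take $m=\lfloor\log_2(n/R)\rfloor=\Theta(L)$ and $k=\lfloor R/(C_1m^{1/3})\rfloor$. For $C$ large enough, $k\ge1$. Also $k2^m\le n$ and $G(\Sigma)\le R$. The regret is at least $km/8=\Omega(RL^{2/3})$.

Suppose $R>n/2$. Then $L=O(1)$, and we may assume $R\ge5$. Use (10) with $g=e_1-e_2$ for $T$ periods, where $\theta=\epsilon\sqrt T\in[e^R/4,e^R/2]$. For every sign sequence, $\Sigma^{1/2}\Delta_n$ is a segment of length at most $2\theta$. A segment of length $l$ has $\mathcal W=\log(1+l/\sqrt{2\pi})$. Hence $G(\Sigma)\le\log(1+\theta)\le R$.

Averaged over all sign sequences, any algorithm has wealth $1$. By Stirling's formula, the best CRP has average wealth at least
$$\sum_{j:\,|2j/T-1|\le\epsilon}\binom Tj\Big(\frac jT\Big)^j\Big(1-\frac jT\Big)^{T-j}\ge\frac{\epsilon T-1}{\sqrt{2T}}\ge\frac\theta3 .$$
So some sequence gives regret at least $R-\log12\ge R/2$. $\square$

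**Lemma 11.** *In the tournament market, every algorithm has expected regret at least $km/8$.*

*Proof.* Let $x$ be uniform on the $k$ final survivors. In each stage $g\cdot x=\omega/k$. Since $\tau\eta^2=1/2$, the expected log-wealth that $x$ gains in the stage is
$$\tau\Big(\frac{1+\eta}2\log(1+\eta)+\frac{1-\eta}2\log(1-\eta)\Big)\ge\frac{\tau\eta^2}2=\frac14 .$$
Now condition on all earlier stages. Let $\pi$ be the law of the $\tau$ signs of the current stage, and let $\pi_0$ be the uniform law. The algorithm's wealth factor over the stage has mean $1$ under $\pi_0$. Its expected logarithm under $\pi$ is therefore at most
$$\mathrm{KL}(\pi\|\pi_0)\le\log\mathbf E_{\pi_0}\Big(\frac{d\pi}{d\pi_0}\Big)^2=\log\frac{(1+\eta^2)^\tau+(1-\eta^2)^\tau}2\le\log\cosh\frac12\le\frac18 .$$
Summing over the $km$ stages proves the lemma. $\square$

**Lemma 12.** *Every outcome of the tournament market has $G(\Sigma)=O(km^{1/3})$.*

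*Proof.* Number the stages $l=1,\dots,km$ in time order, and put $f_x(l)=\omega_l\,g_l\cdot x$. Centering at the mean minimizes the second moment matrix, and $\tau\epsilon^2=k^2/2$. Thus $\Sigma\preceq k^2\sum_lg_lg_l^\top$. With $H=\sqrt{k^3m}$, this gives
$$\|\Sigma^{1/2}(x-y)\|^2\le H^2\cdot\frac1{km}\sum_l\big(f_x(l)-f_y(l)\big)^2.$$

For a single stock, $f_{e_i}$ has the form $0,\dots,0,1,\dots,1,-1,0,\dots,0$, where any part may be missing. It is therefore a difference of two nondecreasing functions with values in $[0,2]$. By convexity, so is $f_x$ for every $x\in\Delta_n$.

The entropy bound for monotone functions gives $\log N(\Sigma^{1/2}\Delta_n,\delta)=O(H/\delta)$. By Lemma 10 and (9), $G(\Sigma)=O(H/\delta+\sqrt{H\delta})$. Taking $\delta=H^{1/3}$ gives $O(H^{2/3})=O(km^{1/3})$. $\square$

### 3.3 Trading frequency

The upper bounds survive passage to continuous time, whatever mechanism drives the volatility.

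**Corollary 13.** *Sample a continuous path of log-prices on $[0,1]$ at $T$ equal intervals, with increments $y_t$. Suppose $\sum_ty_ty_t^\top\to\Sigma_*$ along some sequence $T\to\infty$. For all large $T$ in this sequence, Theorem 1 and Theorem 4(1) hold with $r=1/2$ and with $G(\Sigma_*)$ in place of $G(\Sigma)$.*

*Proof.* Rescale each return vector to have maximum $1$. By continuity, all returns eventually exceed $1/2$, and $d_t=Jy_t+O(\|y_t\|_\infty^2)$. Hence $\sum_td_t$ stays bounded, and
$$\Sigma^\circ=A_T-\tfrac1T\Big(\sum_td_t\Big)\Big(\sum_td_t\Big)^\top\to J\Sigma_*J^\top .$$
The limit satisfies (8) with $R=\lceil\max\{1,G(\Sigma_*)\}\rceil$. For large $T$, the matrix $\Sigma^\circ$ thus satisfies (8) with $128$ in place of $127$. This gives (2) for this and all larger $R$, and both proofs use $G$ only through (2). $\square$

## 4 A Faster Algorithm

We now dispense with both the sample and the pivots. Instead, a stock is penalized whenever its weight reaches a new maximum. Define
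$$\psi(\lambda)=\sup_D\big(\Gamma(\Sigma^\circ,D)-\lambda^2\operatorname{Tr}D\big),$$
a nonnegative and nonincreasing function of $\lambda>0$.

**Algorithm Max-FTL$(\lambda)$.** Let $\kappa=a\lambda$, and let $w=x_1=m_1$ be uniform. After seeing $r_t$, compute
$$x_{t+1}=\arg\min_{x\in\Delta_n}\Big(F_{t-1}(x)+h_t(x)+\kappa\sum_i\int_0^{x(i)}\max\Big\{0,\log\frac u{m_t(i)}\Big\}du\Big).$$
Then set $m_{t+1}(i)=\max\{m_t(i),x_{t+1}(i)\}$ and $\ell_t(i)=\kappa\log(m_{t+1}(i)/m_t(i))$.

The objective is convex, and the gradient of its last term at $x_{t+1}$ is $\ell_t$. Thus $x_{t+1}$ also minimizes $F_t$, and Max-FTL is an instance of scheme (4).

The algorithm of Theorem 4 divides its wealth equally among the copies of Max-FTL$(\lambda)$ for which $\lambda$ is a power of two in $[1/(2\log n),2n]$.

*Proof.* **[Theorem 4]** We first apply Lemma 7 to one copy. Both $\kappa\,\mathrm{KL}(x^*\|w)$ and $\sum_t\ell_t\cdot x^*$ are at most $\kappa\log n$. A coordinate $\ell_t(i)$ is positive only if $v_t(i)>0$, so $(\ell_t\cdot v_t)_-=0$.

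Let $D=\operatorname{diag}(m_{T+1})/\kappa$. The inequality $y\log(y/y')\ge y-y'$ gives
$$\sum_t\ell_t\cdot x_{t+1}\ge\kappa\sum_t\sum_i\big(m_{t+1}(i)-m_t(i)\big)=\kappa^2\operatorname{Tr}D-\kappa .$$
By (3), for every vector $z$,
$$a\,z\cdot v_t-\kappa\,\mathrm{KL}(x_{t+1}\|x_t)\le a\,z\cdot v_t-\tfrac12v_t^\top D^{-1}v_t\le\tfrac{a^2}2z^\top Dz .$$
Applying Lemma 6(2) with this same $D$ in every period, we get
$$\sum_t\delta_t\le\tfrac{a^2}2\Gamma(C_T,D)-\kappa^2\operatorname{Tr}D+\kappa .$$
Therefore Max-FTL$(\lambda)$ has
$$\text{Regret}\le a\lambda(2\log n+1)+\tfrac{a^2}2\psi(\lambda)+a\rho .$$

The grid loses little. For $\lambda\le n$, it contains a point between $\lambda$ and $\max\{2\lambda,1/\log n\}$. For $\lambda>n$, use a grid point in $[n,2n]$. Since $\Gamma(\Sigma^\circ,cD)\le\Gamma(\Sigma^\circ,D)+n\log c$ for $c\ge1$,
$$\psi(n)\le\psi(\lambda)+2n\log(\lambda/n)\le\psi(\lambda)+2\lambda .$$
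Dividing the wealth costs $O(\log(2+\log n))$. Thus the combined algorithm satisfies, for every $\lambda>0$,
$$\text{Regret}=O\Big(a^2\big(\lambda\log n+\psi(\lambda)+\rho+\log(2+\log n)\big)\Big).\tag{11}$$

For part 1, take $R=\lceil\max\{1,G(\Sigma)\}\rceil$ and $\lambda=\sqrt{128}\,R$. Then $\psi(\lambda)\le2R$ by (2), and (6) bounds $\rho$.

For part 2, put $\alpha_t=\|r_t-\mu\|_\infty$. Then $\|\xi_t\|_\infty\le2(\alpha_t+\frac1t\sum_{\tau\le t}\alpha_\tau)$. Hardy's inequality states that $\sum_t(\frac1t\sum_{\tau\le t}\alpha_\tau)^2\le4\sum_t\alpha_t^2$. Hence $q\le36Q_\infty$ and $\rho=O(\log(2+Q_\infty))$.

The diagonal entries of $JFJ^\top$ are at most $4Q_\infty$, and those of $JEJ^\top$ are at most $4\sigma^2$. By concavity of $\log\det$ and the rank bound, for every $\beta>0$,
$$\begin{aligned}\Gamma(\Sigma^\circ,D)&\le k\log\Big(1+\frac{4Q_\infty\operatorname{Tr}D}k\Big)+4\sigma^2\operatorname{Tr}D\\&\le k\log\Big(1+\frac{4Q_\infty}\beta\Big)+(\beta+4\sigma^2)\operatorname{Tr}D .\end{aligned}$$
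The second step uses $1+yy'\le(1+y)e^{y'}$ for $y,y'\ge0$. Choose $\beta=(k/\log n)^2$ and $\lambda^2=\beta+4\sigma^2$. Then
$$\lambda\log n\le k+2\sigma\log n,\qquad\psi(\lambda)\le k\log(1+4Q_\infty\log^2n),$$
and (11) completes the proof. $\square$

## 5 Conclusions

Under bounded market variability, the realized covariance controls worst-case regret nearly as tightly as it controls regret under GBM. For benchmark values $R$ above order $\log^{2/3}n$, the largest loss is a factor $\Theta(\log^{2/3}(e+n/R))$. The lower bound uses arbitrarily small price moves, so the loss does not come from crashes. It comes from volatility that follows the stocks that have been winning.

**Open questions:** Can an efficient algorithm attain the exponent $2/3$? Theorem 4 gives exponent $1$. What is the minimax regret for $R$ below order $\log^{2/3}n$, where our bounds do not match? Finally, Corollary 3 is tight for each pair $(n,R)$ in its range, but it does not determine the worst-case regret for each individual matrix $\Sigma$.

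## A Proof of the One-Period Lemma

*Proof.* **[Lemma 6]** By definition, $\xi=z+C'Dz$. Put
$$\gamma=\xi^\top Dz=z^\top Dz+(Dz)^\top C'(Dz)\ge0 .$$
Since $I+CD=(I+C'D)-\xi\xi^\top D$, the matrix determinant lemma gives
$$1-\gamma=\exp\big(\Gamma(C,D)-\Gamma(C',D)\big).$$
Hence $\gamma<1$ and $\gamma\le\Gamma(C',D)-\Gamma(C,D)$.

For part 1, note that $(I+CD)z=(1-\gamma)\xi$. Using $B(C,D)=C(I+DC)^{-1}$,
$$B(C',D)-B(C,D)=(I+C'D)^{-1}(C'-C)(I+DC)^{-1}=\frac{zz^\top}{1-\gamma}\succeq zz^\top .$$

For part 2, completing the square gives
$$a(\xi-z)\cdot v-\tfrac12v^\top C'v=a(Dz)^\top C'v-\tfrac12v^\top C'v\le\tfrac{a^2}2(Dz)^\top C'(Dz)=\tfrac{a^2}2(\gamma-z^\top Dz).$$

For part 3, let $B=B(C',D)$, so that $z=\xi-BD\xi$. By Cauchy–Schwarz and $BDB\preceq B$,
$$|(BD\xi)(i)|^2\le(BDB)_{ii}\ \xi^\top D\xi\le B_{ii}\,\|\xi\|_\infty^2\operatorname{Tr}D .\qquad\square$$
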